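# THE SHARP EVALUATION EXPONENT FOR LIPSCHITZ EQUATIONS WITH REGULAR CONVEX CONSTRAINTS AND AN UNKNOWN MATRIX IN THE MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Derivative-free projection methods for constrained equations rely on a weak monotonicity (Minty) condition, which can be lost when the equations are rescaled or recombined. We determine what the constraint costs when a Lipschitz mapping satisfies this condition only after multiplication by an unknown matrix of bounded condition number. Let the dimension $n\ge2$ be fixed, and let the feasible set be a proper subset of $\mathbb R^n$ given by finitely many smooth convex inequalities with a Slater point. Suppose a solution lies in a known, sufficiently large ball. We give an algorithm that finds a feasible point with residual at most $\varepsilon$ in $O(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$ evaluations, and prove that every algorithm needs $\Omega(\varepsilon^{-(n-1)/2})$. We also find the exponent for block diagonal matrices on products of such sets. For diagonal matrices, boxes are the only closed convex sets with interior for which logarithmically many evaluations suffice.

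**Keywords:** nonlinear equations, convex constraints, Minty condition, derivative-free method, evaluation complexity

## 1. INTRODUCTION

Convergence results for systems of equations often depend on the form in which the system is written. We study this dependence for the problem

$$T(k)=0,\quad k\in\Lambda, \tag{1}$$

where $T:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and $\Lambda$ is closed and convex. The solution set is denoted by $\Lambda^*$. An *$\varepsilon$-solution* is a point $k\in\Lambda$ with $\|T(k)\|\le\varepsilon$.

Many methods for (1) use the projection technique of Solodov and Svaiter (1999). Muangchoo (2021) combined it with a hybrid conjugate gradient direction and analysed the result under the Minty condition

$$T(k)^\top(k-k^*)\ge0\qquad(k\in\mathbb R^n,\ k^*\in\Lambda^*). \tag{2}$$

The feasible sets in her experiments include the orthant $\mathbb R^n_+$ and the simplex

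$$\Sigma=\Big\{k:\ \sum_{i=1}^n k_i\le n,\ k_i\ge-1\Big\}.$$

Conditions of type (2) also allow very fast convergence. Anagnostides et al. (2025) solve Lipschitz variational inequalities under the Minty condition in time polynomial in $n$ and $\log(1/\varepsilon)$. Soleymani et al. (2026) obtain polylogarithmic dependence on the accuracy for set-valued inclusions with resolvent queries. With Lipschitz continuity alone, the optimal number of evaluations on a cube has order $\varepsilon^{-n}$ (Sikorski, 1984).

Problem (1) is unchanged when $T$ is multiplied by an invertible matrix, an invariance that is central to the theory of Newton's method (Deuflhard, 2004). Condition (2), however, can be destroyed by changing the unit or the sign of a single equation. Its invariant form is

$$(BT(k))^\top(k-k^*)\ge0\qquad(k\in\mathbb R^n,\ k^*\in\Lambda^*) \tag{3}$$

for some invertible $B$ that the solver does not know. Weighted monotonicity conditions go back to Rosen (1965), and Anagnostides et al. (2025) use a weighted Minty condition for harmonic games. Zhang et al. (2025) search over linear maps to solve a relaxation of variational inequalities. These works do not address the following question: *under (3), how many evaluations does it cost to insist that the solution lie in $\Lambda$?*

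We answer it in fixed dimension $n\geq 2$, given bounds on the Lipschitz constant, the norm of a solution and the condition number of $B$. Suppose that $\Lambda\ne\mathbb R^n$ is defined by finitely many smooth convex inequalities with a Slater point, and that the bound on the norm is large enough. Then the cost is $\varepsilon^{-(n-1)/2}$ up to one logarithm, even if $B$ is known to lie in a small neighbourhood of the identity (Theorems 1 and 2). The best published upper bound that we know to apply to this class is the general bound $O(\varepsilon^{-n})$.

When only the units and signs of the equations are unknown, the two test sets above behave in opposite ways. The orthant costs $O(\log(1/\varepsilon))$ evaluations, whereas $\Sigma$ has the full exponent $(n-1)/2$.

Several ingredients come from earlier work. An extra step in the manner of Korpelevich (1976) gives a strict cut, as in Anagnostides et al. (2025). Bounding the number of queries by the size of a certificate times a logarithm is a principle of exact learning (Hegedüs, 1995). Dudley (1974) used a net of mesh $\sqrt\varepsilon$ on a surrounding sphere to approximate convex bodies. Hiding a solution in one of many disjoint regions is a classical lower bound argument (Nemirovski & Yudin, 1983). The main new step is Lemma 3, which constructs a short certificate for an arbitrary continuous vector field.

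Section 2 describes the algorithm, and Section 3 proves the upper bound. Section 4 constructs test problems that give the lower bounds. Section 5 concludes.

## 2. ALGORITHM

Norms are Euclidean or spectral unless marked otherwise. An algorithm knows $\Lambda$ and may evaluate $T$ anywhere in $\mathbb R^n$. Only evaluations of $T$ are counted.

To treat rescaling and general recombination together, write

$$k=(k^1,\dots,k^q)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_q},\qquad \Lambda=\Lambda_1\times\dots\times\Lambda_q .$$

All matrices below are block diagonal for this splitting, with blocks $B_1,\dots,B_q$. The choice $q=1$ allows every matrix. Block $i$ is *free* if $\Lambda_i=\mathbb R^{n_i}$ and *constrained* otherwise. Put

$$d=\sum_{i\ \text{constrained}}(n_i-1). \tag{4}$$

**Definition 1**

The set $\Lambda$ is *regular* if every constrained block has the form $\Lambda_i=\{x: f_{ij}(x)\le0\text{ for all }j\}$, where the $f_{ij}:\mathbb R^{n_i}\to\mathbb R$ are finitely many convex functions with locally Lipschitz gradients, and some point $\bar k^i$ satisfies $f_{ij}(\bar k^i)<0$ for all $j$.

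Balls and polyhedra with nonempty interior are regular. In Sections 2 and 3, $\Lambda$ is regular and constants $L,R>0$ and $K\ge1$ are given.

Let $\ell\ge1$ be a Lipschitz constant for all $\nabla f_{ij}$ on the ball of radius $R+1$ about the origin. Choose $b>0$ with $f_{ij}(\bar k^i)\le-b(R+1+\|\bar k^i\|)$ for all $i,j$. Fix $r>0$ so small that $\Delta=4r\sqrt n$ satisfies

$$\Delta\le\tfrac12,\qquad 9\ell\Delta^2\le br. \tag{5}$$

These constants do not depend on $\varepsilon$.

A *centre* is a point $a\in\Lambda$ with $\|a\|\le R$. Given a centre, let $Q_i$ be the cube $\|k^i-a^i\|_\infty\le r$ for a constrained block, and the ball $\|k^i-a^i\|\le2r$ for a free block. Set

$$Q=Q_1\times\dots\times Q_q,\qquad D=Q\cap\Lambda .$$

Every point of $Q$ is within $\Delta/2$ of $a$.

**Definition 2**

A *candidate* is a pair $(B,z)$ with $\|B-I\|\le1/4$, $z\in\Lambda$ and $\|z-a\|\le r$. Given $\gamma>0$, a point $k\in D$ and a unit vector $g$ *reject* this candidate if

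$$(Bg)^\top(k-z)<2\gamma. \tag{6}$$

Every candidate satisfies $z\in D$, $\|B\|\le5/4$ and $x^\top Bx\ge\frac34\|x\|^2$. The distance between two candidates is $\max\{\|B-B'\|,\|z-z'\|\}$. A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$.

The method first guesses the matrix and the solution to constant accuracy. It then evaluates $T$ where even the least informative answer rejects many candidates.

**Algorithm 1**

**Input.** Take $0<\varepsilon\le\min\{1/2,L\}$, and put $s=\varepsilon/(4KL)$ and $\gamma=s/12$. Choose a finite $1/(4K)$-net in the compact set $\{A:\|A\|\le1,\ \|A^{-1}\|\le K\}$ and a finite $r$-net in the set of centres, both independent of $\varepsilon$. For each pair $(A,a)$ from these nets, perform the following run.

**Step 0.** Choose a maximal $\gamma/2$-separated set $\mathcal H_0$ of candidates and a maximal $\gamma/2$-separated set $G\subset D$. Set $t=0$.

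**Step 1.** If $\mathcal H_t$ is empty, end this run. Otherwise choose $k_t\in G$ to maximise

$$\rho_t(k)=\min_{\|g\|=1}\#\{\text{candidates in }\mathcal H_t\text{ rejected by }(k,g)\}.$$

**Step 2.** Evaluate $T(k_t)$. If $\|T(k_t)\|\le\varepsilon$, return $k_t$ and stop.

**Step 3.** Compute

$$u_t=\frac{AT(k_t)}{\|AT(k_t)\|},\qquad v_t=k_t-su_t,\qquad g_t=\frac{AT(v_t)}{\|AT(v_t)\|}.$$

**Step 4.** Obtain $\mathcal H_{t+1}$ by deleting from $\mathcal H_t$ the candidates rejected by $(k_t,g_t)$. Increase $t$ by one and go to Step 1.

Step 1 uses no evaluations of $T$, but it is computationally expensive. The algorithm serves to determine the evaluation complexity and is not intended for large-scale computation.

## 3. GLOBAL CONVERGENCE

We work with the following class of mappings.

**Assumption 1**

(i) The set $\Lambda^*$ contains a point of norm at most $R$.

(ii) The mapping $T$ is $L$-Lipschitz on $\mathbb R^n$.

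(iii) Condition (3) holds for some invertible block diagonal $B$ with $\|B\|\|B^{-1}\|\le K$.

**Lemma 1**

*Under Assumption 1, Step 3 is well defined. For at least one pair $(A,a)$, the set $\mathcal H_t$ never becomes empty.*

**Proof.** In Step 3 we have $\|AT(k_t)\|>\varepsilon/K=4Ls$. Hence

$$\|AT(v_t)-AT(k_t)\|\le Ls<\tfrac14\|AT(k_t)\|.$$

Thus $AT(v_t)\ne0$ and $g_t^\top u_t\ge(3/4)/(5/4)=3/5$.

Scale $B$ so that $\|B\|=1$, and take $k^*\in\Lambda^*$ with $\|k^*\|\le R$. Some pair $(A,a)$ satisfies $\|B-A\|\le1/(4K)$ and $\|k^*-a\|\le r$. Then $(B_*,k^*)$ is a candidate, where $B_*=BA^{-1}$. Condition (3) at $v_t$ gives

$$(B_*g_t)^\top(k_t-k^*)\ge s(B_*g_t)^\top u_t\ge s\left(\tfrac35-\tfrac14\right)\ge3\gamma .$$

Some member of $\mathcal H_0$ is within $\gamma/2$ of $(B_*,k^*)$. Passing to that member changes the left side by at most $\frac\gamma2\Delta+\frac54\cdot\frac\gamma2<\gamma$. It is therefore never rejected. ∎

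It remains to show that every run is short. For the next two lemmas, fix a centre $a$ and an arbitrary continuous field $g:Q\to\mathbb R^n$ with $\|g\|\le1$. Put

$$\beta=\gamma\Delta/q .$$

For a constrained block, let $S_i$ be the sphere of radius $2\Delta$ about $a^i$. If $g^i(k)\neq0$, let $\tau_i(k)$ be the distance from $k^i$ to $S_i$ along the ray with direction $g^i(k)$. Then $\frac32\Delta\le\tau_i(k)\le\frac52\Delta$. Define

$$p^i(k)=k^i+\tau_i(k)\,\frac{g^i(k)}{\max\{\|g^i(k)\|,\beta\}}, \tag{7}$$

and set $p^i(k)=k^i$ if $g^i(k)=0$. The map $p^i$ is continuous, because $\tau_i$ is bounded and is continuous where it is defined. Its values lie in the ball bounded by $S_i$, and $p^i(k)\in S_i$ whenever $\|g^i(k)\|\ge\beta$.

Let $D_0$ be the set of points $k\in D$ such that

$$g^i(k)^\top(x-k^i)\ge0\quad\text{for every free block }i\text{ and all }x\in Q_i. \tag{8}$$

We use the theorem of Hartman and Stampacchia (1966): if $F:X\to\mathbb R^m$ is continuous on a nonempty compact convex set $X\subset\mathbb R^m$, then some $x\in X$ satisfies $F(x)^\top(x'-x)\ge0$ for all $x'\in X$.

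**Lemma 2**

*For every candidate $(B,z)$ there are $k\in D_0$ and numbers $\lambda_{ij}\ge0$ such that, in each constrained block,*

$$\sum_j\lambda_{ij}\le\frac1{2\ell},\qquad\lambda_{ij}f_{ij}(k^i)=0, \tag{9}$$

*and the vector $\zeta^i=B_i(p^i(k)-z^i)+\sum_j\lambda_{ij}\nabla f_{ij}(z^i)$ satisfies*

$$(\zeta^i)^\top(x-k^i)\ge0\qquad(x\in Q_i). \tag{10}$$

**Proof.** Apply the quoted theorem in the variables $k\in Q$ and $\lambda_{ij}\in[0,1]$. Take the component of $F$ to be $g^i(k)$ in a free block, $\zeta^i$ in a constrained block, and $-f_{ij}(k^i)$ for the variable $\lambda_{ij}$. The domain is a product, so the resulting inequality holds in each factor. This gives (8), (10) and

$$\lambda_{ij}>0\ \Rightarrow\ f_{ij}(k^i)\ge0,\qquad \lambda_{ij}<1\ \Rightarrow\ f_{ij}(k^i)\le0. \tag{11}$$

Fix a constrained block and put

$$x=a^i+\frac{r}{R+1+\|\bar k^i\|}(\bar k^i-a^i).$$

Then $x\in Q_i$, and convexity gives $f_{ij}(x)\le-br$. If $\lambda_{ij}>0$, then by (5) and (11),

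$$\begin{aligned}\nabla f_{ij}(z^i)^\top(x-k^i)&\le\nabla f_{ij}(k^i)^\top(x-k^i)+\ell\Delta^2\\&\le f_{ij}(x)-f_{ij}(k^i)+\ell\Delta^2\le-8\ell\Delta^2 .\end{aligned}$$

Also $\|B_i(p^i(k)-z^i)\|\le\frac54\cdot\frac52\Delta\le4\Delta$. Substituting this $x$ in (10) yields

$$0\le4\Delta^2-8\ell\Delta^2\sum_j\lambda_{ij},$$

which is the first part of (9). In particular, every $\lambda_{ij}$ is less than $1$. Now (11) gives $k\in\Lambda$ and the second part of (9). ∎

The gradients in $\zeta^i$ are taken at $z^i$ rather than at $k^i$. This choice lets the next proof replace $k$ by a point that may be far from it.

**Lemma 3**

*There is a constant $C_1$, independent of $g$, $a$ and $\gamma$, with the following property. Some set $W\subset D$ of at most $C_1\gamma^{-d/2}$ points contains, for every candidate $(B,z)$, a point $w$ with*

$$(Bg(w))^\top(w-z)\le\gamma. \tag{12}$$

**Proof.** Partition each $S_i$ into $O(\beta^{-(n_i-1)/2})$ cells of diameter at most $\sqrt\beta$. Give each $k\in D_0$ a label with one entry for every constrained block. If $\|g^i(k)\|<\beta$, the entry is "small". Otherwise it records:

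- the face of the cube $Q_i$ whose relative interior contains $k^i$;
- the active set $\{j:f_{ij}(k^i)=0\}$;
- the cell containing $p^i(k)$.

By (4), there are at most $C_1\gamma^{-d/2}$ labels. Form $W$ by choosing one point of $D_0$ for each label that occurs.

Fix a candidate $(B,z)$. Take $k$ from Lemma 2, and let $w\in W$ have the same label as $k$. We show that each term

$$E_i=(B_ig^i(w))^\top(w^i-z^i)$$

is at most $\beta/\Delta$. Summing over the $q$ blocks then gives (12).

*Case 1: the block is free.* By (8), either $g^i(w)=0$, or $\|w^i-a^i\|=2r$ and $g^i(w)$ is a negative multiple of $w^i-a^i$. In the second case,

$$(B_i(w^i-a^i))^\top(w^i-z^i)\ge\tfrac34(2r)^2-\tfrac54(2r)r>0.$$

Thus $E_i\le0$ in both cases.

*Case 2: the entry is "small".* Then $E_i\le\frac54\beta\Delta\le\beta/\Delta$.

*Case 3: the entry is not "small".* Put $\xi=\|w^i-z^i\|$. The points $k^i$ and $w^i$ lie in the relative interior of the same face, so (10) gives $(\zeta^i)^\top(w^i-k^i)=0$. Taking $x=z^i$ in (10), we conclude that $(\zeta^i)^\top(w^i-z^i)\le0$. Therefore

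$$\begin{aligned}(B_i(p^i(k)-z^i))^\top(w^i-z^i)&\le-\sum_j\lambda_{ij}\nabla f_{ij}(z^i)^\top(w^i-z^i)\\&\le\sum_j\lambda_{ij}\Big(f_{ij}(z^i)-f_{ij}(w^i)+\frac\ell2\xi^2\Big)\le\frac14\xi^2.\end{aligned} \tag{13}$$

The second inequality uses the Lipschitz continuity of the gradients. The third uses (9), $f_{ij}(z^i)\le0$, and the equality of the active sets, which gives $f_{ij}(w^i)=0$ whenever $\lambda_{ij}>0$.

Now write

$$p^i(w)-w^i=(p^i(k)-z^i)+(p^i(w)-p^i(k))-(w^i-z^i).$$

The middle term has norm at most $\sqrt\beta$. By (13),

$$(B_i(p^i(w)-w^i))^\top(w^i-z^i)\le\tfrac14\xi^2+\tfrac54\sqrt\beta\,\xi-\tfrac34\xi^2\le\tfrac{25}{32}\beta .$$

By (7), $g^i(w)$ equals $p^i(w)-w^i$ multiplied by $\|g^i(w)\|/\tau_i(w)$, and this factor lies in $(0,1/\Delta]$. Hence $E_i\le\beta/\Delta$. ∎

**Lemma 4**

*Put $J=3^nC_1\gamma^{-d/2}$. In every run of Algorithm 1,*

$$|\mathcal H_{t+1}|\le(1-1/J)\,|\mathcal H_t|.$$

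**Proof.** For each $u\in G$, choose a unit vector $g_u$ attaining the minimum that defines $\rho_t(u)$. Put $\psi_u(k)=\max\{0,\gamma/2-\|k-u\|\}$. At each $k\in D$, at least one $\psi_u(k)$ is positive, because $G$ is maximal. At most $3^n$ are positive, because the corresponding open balls of radius $\gamma/4$ are disjoint and lie in a ball of radius $3\gamma/4$.

Define

$$g(k)=\frac{\sum_u\psi_u(k)g_u}{\sum_u\psi_u(k)}\qquad(k\in D),$$

and extend $g$ to $Q$ by composing it with the projection onto $D$. This field is continuous and has norm at most $1$. Let $W$ be the set given by Lemma 3. Let $G'$ consist of the $u\in G$ with $\psi_u(w)>0$ for some $w\in W$. Then $|G'|\le J$.

Take $(B,z)\in\mathcal H_t$ and a point $w\in W$ satisfying (12). Since $g(w)$ is a convex combination, some $u\in G'$ with $\|u-w\|<\gamma/2$ has $(Bg_u)^\top(w-z)\le\gamma$. Consequently

$$(Bg_u)^\top(u-z)\le\gamma+\tfrac58\gamma<2\gamma .$$

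Every candidate in $\mathcal H_t$ is thus rejected by $(u,g_u)$ for some $u\in G'$. Hence $\sum_{u\in G'}\rho_t(u)\ge|\mathcal H_t|$, and so $\rho_t(k_t)\ge|\mathcal H_t|/J$. Step 4 deletes at least $\rho_t(k_t)$ candidates, whatever the unit vector $g_t$ is. ∎

**Theorem 1**

*Let $\Lambda$ be regular and let Assumption 1 hold. For $0<\varepsilon\le\min\{1/2,L\}$, Algorithm 1 returns an $\varepsilon$-solution after at most*

$$C\,\varepsilon^{-d/2}\log(1/\varepsilon)$$

*evaluations. The constant $C$ depends only on $\Lambda$, the block sizes, $L$, $R$ and $K$.*

**Proof.** The candidates form a bounded subset of a space of dimension at most $n^2+n$. Thus $\log|\mathcal H_0|=O(\log(1/\gamma))$. By Lemma 4, each run has at most $1+J\log|\mathcal H_0|$ iterations, with at most two evaluations in each. The number of runs is independent of $\varepsilon$, and $\gamma=\varepsilon/(48KL)$. This proves the count.

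The run singled out by Lemma 1 cannot end in Step 1. It therefore returns an $\varepsilon$-solution, unless an earlier run has already done so. ∎

**Remark 1**

If $B$ is known, take $A=B/\|B\|$ and use only candidates of the form $(I,z)$. A point $w\in D$ with $g(w)^\top(x-w)\ge0$ for all $x\in D$ then satisfies (12) for all candidates at once. The same proof gives $O(\log(1/\varepsilon))$ evaluations for every closed convex $\Lambda$, in line with Anagnostides et al. (2025).

## 4. HARD TEST PROBLEMS

We now construct test problems that are difficult for every algorithm, including randomised ones. An algorithm *succeeds* if it returns an $\varepsilon$-solution.

**Lemma 5**

*Let $\Lambda$ be closed and convex, and let $\Pi$ be the orthogonal projection onto a coordinate subspace. Let $y$ satisfy $\|\Pi(k-y)\|\ge1$ for all $k\in\Lambda$. Take $0<\omega\le1$ and $0<\varepsilon\le1/20$.*

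*Suppose that $Z\subset\Lambda$ has $M$ points, whose images under $\Pi$ have pairwise distances at least $\delta=\sqrt{8\varepsilon/\omega}$. Suppose also that each $z\in Z$ has a matrix $B_z$, commuting with $\Pi$, such that $\nu_z=B_z\Pi(z-y)$ and $B_z$ satisfy*

$$x^\top B_zx\ge\tfrac34\|x\|^2\ \ (x\in\mathbb R^n),\qquad\nu_z^\top(k-z)\ge0\ \ (k\in\Lambda),\qquad\omega\|\nu_z\|\le\tfrac34. \tag{14}$$

*Then there are $2$-Lipschitz mappings $T_z$ that vanish at $z$ and satisfy (3) with $B=B_z$, and that have the following property. If an algorithm uses at most $N$ evaluations and succeeds with probability at least $P$ on every $T_z$, then $N\ge PM-1$.*

**Proof.** Let $h(x)=x/\max\{1,\|x\|\}$ be the projection onto the unit ball. Define

$$\begin{aligned}\phi_z(k)&=\max\big\{0,\ \min\{2\varepsilon,\ \omega\|\Pi(k-z)\|^2\}-\operatorname{dist}(k,\Lambda)\big\},\\ T_z(k)&=\phi_z(k)\,h(\Pi(k-y)).\end{aligned}$$

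The function $\phi_z$ is bounded by $2\varepsilon$ and has Lipschitz constant at most $1+2\sqrt{2\varepsilon\omega}$. Hence $T_z$ has Lipschitz constant at most $1+2\sqrt{2\varepsilon\omega}+2\varepsilon\le2$.

On $\Lambda$ we have $\|T_z\|=\phi_z$. The solutions are therefore the points $k^*\in\Lambda$ with $\Pi k^*=\Pi z$. For such a point and any $k\in\mathbb R^n$, the commutation with $\Pi$ and (14) give

$$\begin{aligned}(B_z\Pi(k-y))^\top(k-k^*)&=(B_z\Pi(k-z))^\top\Pi(k-z)+\nu_z^\top(k-z)\\&\ge\tfrac34\|\Pi(k-z)\|^2-\|\nu_z\|\operatorname{dist}(k,\Lambda)\\&\ge\frac3{4\omega}\Big(\omega\|\Pi(k-z)\|^2-\operatorname{dist}(k,\Lambda)\Big).\end{aligned}$$

The last expression is positive wherever $\phi_z(k)>0$. This proves (3).

The sets $U_z=\{k:\|\Pi(k-z)\|<\delta/2\}$ are pairwise disjoint. Outside $U_z$, the mapping $T_z$ agrees with

$$T_0(k)=\max\{0,\ 2\varepsilon-\operatorname{dist}(k,\Lambda)\}\,h(\Pi(k-y)).$$

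Since $\|T_0\|=2\varepsilon$ on $\Lambda$, every $\varepsilon$-solution for $T_z$ lies in $U_z$.

Fix the random choices of the algorithm and simulate it on $T_0$ for at most $N$ evaluations. The evaluation points and the output, if there is one, meet at most $N+1$ of the sets $U_z$. For every other $z$, the algorithm receives the same answers on $T_z$ and fails. Averaging over $z$ and the random choices gives $P\le(N+1)/M$. ∎

A boundary point of a convex set with nonempty interior is *smooth* if it has a unique unit inward normal. Smooth points are dense in the boundary. The normal is continuous on the set of smooth points, because a limit of unit normals is a unit normal at the limit point.

For a constrained block, let $m_i$ be the largest number of nonzero entries in the normal at a smooth point of $\Lambda_i$. Put

$$d'=\sum_{i\ \text{constrained}}(m_i-1)\le d .$$

**Theorem 2**

*Let every $\Lambda_i$ be closed and convex with nonempty interior. There is $R_0$ such that, for all $R\ge R_0$, $L>0$, $K>1$ and $\eta>0$, the following statements hold for some $c>0$ and all sufficiently small $\varepsilon$.*

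*(a) If $d\ge1$, every algorithm that succeeds with probability at least $1/2$ on each mapping satisfying Assumption 1 with $\|B-I\|\le\eta$ needs at least $c\,\varepsilon^{-d/2}$ evaluations in the worst case.*

*(b) If $d'\ge1$ and $B$ is also required to be diagonal, the same holds with $c\,\varepsilon^{-d'/2}$.*

**Proof.** Scaling $T$ and $\varepsilon$ reduces the claim to $L=2$. Decrease $\eta$ so that $\eta\le1/4$ and $(1+\eta)/(1-\eta)\le K$.

In each constrained block, choose a smooth point $a^i$ whose unit inward normal $\nu(a^i)$ has $m_i$ nonzero entries. Put $y^i=a^i-\nu(a^i)$. Let $I_i$ be the set of all coordinates of the block in case (a), and the support of $\nu(a^i)$ in case (b). Let $\Pi_i$ project onto these coordinates. In free blocks, take $\Pi_i=0$, $B_i=I$ and $a^i=y^i=z^i=0$. Set $R_0=\|a\|+1$.

For $k\in\Lambda$ and any constrained block $i$,

$$\|\Pi(k-y)\|\ge\nu(a^i)^\top(k^i-y^i)\ge1.$$

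Let $z^i$ be a smooth point near $a^i$, and put $x=\Pi_i(z^i-y^i)$. Both $x$ and $\nu(z^i)$ tend to $\nu(a^i)$ as $z^i\to a^i$. In case (a), set

$$B_i=I+\frac{(\nu(z^i)-x)x^\top}{\|x\|^2}.$$

In case (b), the support of $\nu(z^i)$ contains $I_i$ by continuity, and so equals $I_i$ by the maximality of $m_i$. Let $B_i$ be diagonal, with entries $\nu_j(z^i)/x_j$ for $j\in I_i$ and $1$ elsewhere.

In both cases $B_ix=\nu(z^i)$, the matrix $B_i$ commutes with $\Pi_i$, and $B_i\to I$ as $z^i\to a^i$. Restrict the $z^i$ to neighbourhoods so small that $\|B-I\|\le\eta$ and $\|z\|\le R_0$. Then (14) holds with $\omega=3/(4\sqrt q)$.

It remains to count points. Choose a coordinate in which $\nu(a^i)$ is nonzero. Since $a^i$ is smooth, one of the two directions along this coordinate enters the interior of $\Lambda_i$. Near $a^i$, the boundary is therefore the graph of a continuous function of the other coordinates.

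Let the remaining $|I_i|-1$ coordinates of $I_i$ range over a grid of mesh $2\delta$. Move each resulting boundary point by less than $\delta/2$ to a smooth point. For small $\delta$, this gives at least $c_i\delta^{-(|I_i|-1)}$ admissible points with $\delta$-separated projections, where $c_i>0$.

Let $Z$ be the product of these sets, with $\delta=\sqrt{8\varepsilon/\omega}$. Lemma 5 now gives both statements. ∎

For regular $\Lambda$, Theorems 1 and 2 show that the exponent is exactly $d/2$. When $q=1$ and $\Lambda\ne\mathbb R^n$, it is $(n-1)/2$. We next specialise to unknown units and signs.

**Corollary 1**

*Let $\Lambda$ be closed and convex with nonempty interior. Consider Assumption 1 with diagonal $B$, $K>1$ and $R$ sufficiently large. If $\Lambda$ is a box, that is, a product of possibly unbounded intervals, then $O(\log(1/\varepsilon))$ evaluations suffice. Otherwise $\Omega(\varepsilon^{-1/2})$ evaluations are necessary.*

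**Proof.** For a box, apply Theorem 1 with $q=n$, so that $d=0$.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth points (Rockafellar, 1970, Theorem 18.8). If $\Lambda$ is not a box, one of the corresponding normals therefore has at least two nonzero entries. Apply Theorem 2(b) with $q=1$. ∎

For the simplex $\Sigma$, the lower bound can be made explicit in every dimension.

**Corollary 2**

*Let $n\ge2$, $\Lambda=\Sigma$, $L=K=2$, $R=2\sqrt n$, $0<\eta\le1/2$ and $0<\varepsilon\le1/20$. A deterministic algorithm that succeeds whenever Assumption 1 holds with a diagonal $B$ satisfying $\|B-I\|\le\eta$ needs more than*

$$\left(\frac{\eta}{100\,\varepsilon}\right)^{(n-1)/2}-1$$

*evaluations in the worst case.*

**Proof.** Let $\mathbf 1$ be the vector of ones. Put

$$\theta=\frac{3}{2\eta}\ge3,\qquad y=(1+\theta)\mathbf 1,\qquad\Pi=I,\qquad\omega=\frac{\eta}{2\sqrt n}.$$

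Then $\|k-y\|\ge\theta\sqrt n\ge1$ on $\Sigma$. For $u$ in $V=\{u\in[-1,1]^n:\mathbf 1^\top u=0\}$, take

$$z=\mathbf 1+u,\qquad B_z=\operatorname{diag}\Big(\frac{\theta}{\theta-u_i}\Big).$$

We have $z\in\Sigma$ and $\|z\|\le R$. The entries of $B_z$ lie in $[3/4,3/2]$ and differ from $1$ by at most $1/(\theta-1)\le\eta$. Moreover $\nu_z=-\theta\mathbf 1$, so (14) holds.

Put $m=n-1$. Every central hyperplane section of $[-1,1]^n$ has $m$-dimensional volume at least $2^m$ (Vaaler, 1979). An $m$-dimensional ball of radius $\delta$ has volume at most $(2\pi e\delta^2/m)^{m/2}$. Here $\delta^2=16\varepsilon\sqrt n/\eta$. The balls of radius $\delta$ about a maximal $\delta$-separated subset of $V$ cover $V$, so its size satisfies

$$M\ge\left(\frac{m\eta}{8\pi e\,\varepsilon\sqrt n}\right)^{m/2}>\left(\frac\eta{100\,\varepsilon}\right)^{m/2}.$$

The last step uses $m/\sqrt n\ge1/\sqrt2$ and $8\sqrt2\,\pi e<100$. Apply Lemma 5 with $P=1$. ∎

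**Remark 2**

Muangchoo (2021) uses the tolerance $10^{-6}$. At that tolerance, an uncertainty of one per cent in the scale of each equation forces every deterministic method to use at least $10^{n-1}$ evaluations on some problem over $\Sigma$. This is a worst-case statement about the feasible set. It does not concern the particular mappings tested in that paper.

## 5. CONCLUSION

We have determined the evaluation exponent for Lipschitz equations on regular convex sets, in fixed dimension, when the Minty condition holds up to an unknown matrix of bounded condition number. For a sufficiently large search radius, the exponent is $(n-1)/2$ on every proper regular set, and $d/2$ in the block setting. For diagonal matrices, boxes are the only closed convex sets with interior that keep the cost logarithmic.

Three cases remain unsettled. For $d\ge1$, the upper and lower bounds differ by a factor $\log(1/\varepsilon)$. For convex sets with interior that are not regular, we have proved only the lower bound. For diagonal matrices on regular sets with $d'<d$, we know only that the exponent lies between $d'/2$ and $d/2$.

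## 6. REFERENCES

Anagnostides, I., Farina, G., Sandholm, T., & Zhang, B. H. (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

Deuflhard, P. (2004). *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*. Springer.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3), 227–236.

Hartman, P., & Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 271–310.

Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *Proceedings of the Eighth Annual Conference on Computational Learning Theory*, 108–117.

Korpelevich, G. M. (1976). The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12(4), 747–756.

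Muangchoo, K. (2021). An efficient hybrid derivative-free projection algorithm for constraint nonlinear equation. *Malaysian Journal of Science*, 40(3), 64–75.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3), 520–534.

Sikorski, K. (1984). Optimal solution of nonlinear equations satisfying a Lipschitz condition. *Numerische Mathematik*, 43, 225–240.

Soleymani, A., Farina, G., & Jaillet, P. (2026). Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.

Solodov, M. V., & Svaiter, B. F. (1999). A new projection method for variational inequality problems. *SIAM Journal on Control and Optimization*, 37(3), 765–776.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83(2), 543–553.

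Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., & Sandholm, T. (2025). Expected variational inequalities. arXiv:2502.18605.
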